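# Valid and efficient inference on a sparse normal mean with partial priors: the exact first-order radius below square-root sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A belief that a high-dimensional mean is sparse is naturally expressed as a partial prior. Martin asked how efficient an inferential model (IM) can be if it must be valid relative to such a prior, and whether his own construction is the best possible. This paper answers both questions to first order for $Y\sim\mathsf N_n(\theta,I)$, when the prior is a possibility measure on the number of non-zero means that allows about $s=n^{a+o(1)}$ of them, with $0<a<1/2$. In the worst case over means with at most $k\le s$ non-zero entries, where $k+1=n^{b+o(1)}$, the smallest attainable squared radius of a plausibility region is asymptotic to
$$2k\log(n/s)+2\rho(a,b)(s-k)\log n .$$
One explicit, strongly valid IM attains this for all such $k$ at once. The constant $\rho(a,b)$ is defined by an obstacle problem for subharmonic functions in the complex plane. It equals the Ingster–Donoho–Jin detection boundary at $b=0$, and $\rho(a,a)\sim\frac2\pi(1-2a)$ as $a\uparrow1/2$. In this range, under Martin's binomial prior, his construction loses a power of $n$ at $\theta=0$, and its likelihood-based successor loses a factor of more than four. The same argument gives the sharp constant for testing sparsity $k$ against sparsity $s$ when $k/s$ is bounded away from 1.

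## 1 Introduction

Statisticians who work in high dimensions almost always know something about the parameter, and they almost never know enough to write down a prior distribution. The standard example is sparsity: most entries are believed to be zero, but nothing is known about which ones, or about the sizes of the rest. Martin (2022a) proposed to treat such information as a *partial prior*, that is, a set of prior distributions, and to require error control relative to that set. His main motivation was the impossibility theorem of Li (1989), by which a confidence ball that covers every normal mean in $\mathbb R^n$ must have squared radius at least of order $n^{1/2}$, however simple the true mean is.

Martin encoded sparsity as a possibility measure, multiplied its contour by a chi-square contour for the data, and recalibrated the product. A two-dimensional illustration showed a gain in efficiency. Two questions were left unanswered.

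1. *How small can a valid plausibility region be under a sparsity prior?*
2. *Is the proposed construction the best possible and, if not, what is?*

He ranked the second as the most important of his open problems. High-dimensional efficiency is still listed as open in Martin (2025), and the recent optimality theory of Raner (2026a,b) concerns vacuous priors.

Here I answer both questions, with exact first-order constants, when the prior allows $s=n^{a+o(1)}$ non-zero entries and $0<a<1/2$. Suppose that the true mean has at most $k\le s$ non-zero entries, with $k+1=n^{b+o(1)}$. Theorems 1 and 2 show that the best worst-case squared radius is asymptotic to
$$R(s,k)=2k\log(n/s)+2\rho(a,b)(s-k)\log n. \tag{1}$$
The first term is the cost of estimating the entries that are present. The second is the cost of the entries that are absent, but that the prior allows and the data can't rule out.

The order of magnitude in (1) is what one would expect from earlier work. Rates for sparse detection are given by Baraud (2002) and Collier et al. (2017), and rates for testing one sparsity level against another by Carpentier and Verzelen (2019). The link between such tests and confidence sets is developed in Baraud (2004) and Nickl and van de Geer (2013). Belitser and Nurushev (2020) and Castillo and Szabó (2020) obtain smaller sets by restricting the sizes of the non-zero entries, which a sparsity prior doesn't do. Sharp constants are familiar at the two ends of (1): the detection boundary of Ingster (1997) and Donoho and Jin (2004) at $k=0$, and the estimation constant of Donoho et al. (1992) at $k=s$. For two-point mixtures, Cai et al. (2007) show that the number of non-zero entries can be estimated throughout the detectable region. To my knowledge, the constant between the two ends, with unrestricted non-zero entries, was not known.

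What makes the middle different is that the $k$ true entries can be arranged to conceal many others. How much they can conceal turns out to be a question about the growth of entire functions. The natural guess for $\rho$, obtained by counting threshold exceedances and allowing $k$ of them for free, is too large exactly when $b>0$ and $a<1/4+b/2$.

After some background in Section 2, I define $\rho$ and derive its properties in Section 3. Section 4 shows that no valid IM improves on (1). Section 5 constructs a strongly valid IM that attains it. The construction is elementary and has no tuning parameters; complex analysis is needed only to prove that it works. Section 6 compares it with the earlier constructions and gives consequences for testing and for less sparse means. Section 7 lists what remains open.

## 2 Background

### 2.1 Setup and notation

Let $Y\sim\mathsf P_\theta=\mathsf N_n(\theta,I)$, with $n\geq3$, and let $\|\theta\|_0$ be the number of non-zero entries of $\theta$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $Z$ for a standard normal variable, and
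$$\ell=\log n,\qquad \lambda=(2\ell)^{1/2}.$$
Limits are taken as $n\to\infty$, and $C$ denotes a constant free of $n$. Unless stated otherwise, $0\le k\le s$ are integer sequences such that
$$\frac{\log s}{\ell}\to a\in(0,\tfrac12),\qquad \frac{\log(k+1)}{\ell}\to b\in[0,a]. \tag{2}$$

### 2.2 Inferential models and validity

The following definitions are from Martin (2022a). An IM assigns to each data point $y$ an upper probability $\overline\Pi_y$ on $\mathbb R^n$. Its *contour* is $\pi_y(\vartheta)=\overline\Pi_y(\{\vartheta\})$, which I assume is jointly Borel. The IM is *consonant* if $\overline\Pi_y(A)=\sup_{\vartheta\in A}\pi_y(\vartheta)$.

Given a set $\mathscr Q$ of priors, let $\overline{\mathsf P}_{\mathscr Q}$ be the upper envelope of the corresponding joint laws of $(Y,\Theta)$. The IM is *valid* if
$$\overline{\mathsf P}_{\mathscr Q}\{\overline\Pi_Y(A)\le\alpha,\ \Theta\in A\}\le\alpha\quad\text{for all Borel $A$ and all $\alpha\in[0,1]$}.$$
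It is *strongly valid* if $\overline{\mathsf P}_{\mathscr Q}\{\pi_Y(\Theta)\le\alpha\}\le\alpha$ for all $\alpha$. Strong validity implies validity.

The plausibility region is $C_\alpha(y)=\{\vartheta:\pi_y(\vartheta)>\alpha\}$. I'll measure efficiency by its radius, where $\operatorname{rad}A=\inf_t\sup_{\vartheta\in A}\|\vartheta-t\|$ and the norm is Euclidean.

### 2.3 Sparsity priors

A *sparsity prior* is specified by numbers $1=q_0\ge q_1\ge\cdots\ge q_n\ge0$, which may depend on $n$. Its possibility contour is $q(\vartheta)=q_{\|\vartheta\|_0}$, and its credal set is
$$\mathscr Q=\{\mathsf Q:\mathsf Q(\|\Theta\|_0\ge j)\le q_j\text{ for all }j\}.$$
Every $\mathsf Q\in\mathscr Q$ satisfies $\mathsf Q\{q(\Theta)\le x\}\le x$ for $x\ge0$. Martin's example is the *binomial prior*, $q_j=\Pr\{\mathsf{Bin}(n,\varpi)\ge j\}$.

If $\|\vartheta\|_0\le s$, then $q_s\delta_\vartheta+(1-q_s)\delta_0\in\mathscr Q$. Taking $A=\{\vartheta\}$ shows that, when $q_s>0$, every valid IM satisfies
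$$\mathsf P_\vartheta\{\vartheta\in C_\alpha(Y)\}\ge1-\alpha/q_s,\qquad \|\vartheta\|_0\le s. \tag{3}$$

## 3 The efficiency constant

### 3.1 Definition

Write $w=u+iv\in\mathbb C$, and put
$$c=\tfrac12-b,\qquad d=\tfrac b2,\qquad \Psi(w)=v^2+\min(u^2-c,\ d).$$

**Definition 1.** A subharmonic function $V$ on $\mathbb C$ is *feasible* if $V\le\Psi$ on $\mathbb C$ and $V\le0$ on $\mathbb R$. Let $U$ be the pointwise supremum of the feasible functions, and define
$$\rho(a,b)=\bigl[\inf\{u\ge0:U(u)\ge b-a\}\bigr]^2 .$$

Here's the motivation, which the proofs don't rely on. The statistic $\sum_i g(Y_i)$ has mean $\sum_iM(\theta_i)$, where $M=g*\phi$ is entire. Scale $g$ so that $|M|\le1$ on $\mathbb R$; then $k$ entries can move the mean by about $k$. Keeping the standard deviation below $k$ as well, wherever those entries are, amounts to $|M(\lambda w)|\lesssim n^{\Psi(w)}$. So $\ell^{-1}\log|M(\lambda w)|$ is roughly feasible, and $s$ entries of size $u\lambda$ move the mean by at most $sn^{U(u)}$. They can be seen only if this is at least $k$.

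Envelopes of this kind are standard in weighted approximation (Saff and Totik, 1997). The basic facts about subharmonic functions used below, including the Phragmén–Lindelöf principle, can be found in Ransford (1995).

One feasible function is explicit. With $\bar u=(2c)^{1/2}$, let
$$U_0(w)=v^2+\begin{cases}u^2-c,&|u|\le\bar u/2,\\-(\bar u-|u|)^2,&\bar u/2\le|u|\le\bar u,\\0,&|u|\ge\bar u.\end{cases}$$
This function is $C^1$, has non-negative Laplacian, and is at most $v^2+\min(u^2-c,0)$.

### 3.2 Basic properties

By symmetry, $U(-w)=U(\bar w)=U(w)$.

**Lemma 1.**

1. *$U$ is feasible, and $U(w)\le v^2+|v|$.*
2. *$U(u+iv)\ge U(u)+v^2$.*
3. *If $0<u'<u$, then $U(u')\le U(u)$, with strict inequality when $U(u')<0$.*

*Proof.* For Part 1, let $V$ be feasible. If $d>0$, then $V$ is bounded above on the strip $0\le v\le d^{1/2}$, and is at most $0$ and $2d$ on its two edges. By Phragmén–Lindelöf, $V\le2d^{1/2}v\le v$ on the strip. The same holds below the axis. Combining this with $V\le v^2+d$ gives $V\le v^2+|v|$ everywhere, which is also true if $d=0$. Both this bound and $\Psi$ are continuous, so the upper semicontinuous regularization of $U$ is feasible. It therefore equals $U$.

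For Part 2, fix $\tau>0$ and let
$$U^\tau(w)=U\{u+i(2\tau-v)\}+v^2-(2\tau-v)^2.$$
The added term is affine, so $U^\tau$ is subharmonic. It is at most $\Psi$, and it agrees with $U$ on the line $v=\tau$. Consider the function equal to $\max(U,U^\tau)$ above that line and to $U$ elsewhere. It is upper semicontinuous. It satisfies the sub-mean inequality on the line, because it equals $U$ there and dominates $U$ everywhere. So it is feasible, and $U\ge U^\tau$ above the line. Now take $v=2\tau$.

For Part 3, let $\sigma=u'/u$. The function $V(w)=U(\sigma w)+(1-\sigma^2)(\operatorname{Im}w)^2$ is feasible, so $U(u)\ge V(u)=U(u')$. If $U(u')<0$, then $V(u)<\min\{0,\Psi(u)\}$, since $V(u)\le u'^2-c$. By upper semicontinuity, this holds with a positive margin near $u$. Also, $\Delta V\ge2(1-\sigma^2)$. Adding a small smooth bump centered at $u$ therefore preserves feasibility, which gives the strict inequality. $\square$

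It follows that, for $u>0$,
$$\begin{aligned}u^2<\rho&\implies U(u)<b-a,\\ u^2>\rho,\ b<a&\implies U(u)>b-a,\\ u^2>\rho,\ b=a&\implies U(u)=0.\end{aligned}\tag{4}$$

### 3.3 Explicit values

Replacing $U$ by $U_0$ in the definition of $\rho$ gives
$$\rho_0(a,b)=\begin{cases}\frac12-a,&a\ge\frac14+\frac b2,\\[2pt] \{(1-2b)^{1/2}-(a-b)^{1/2}\}^2,&a<\frac14+\frac b2.\end{cases}$$
This is the counting guess mentioned in Section 1. It is the smallest $u^2$ at which $s$ entries of size $u\lambda$ produce, at some threshold and on the scale of powers of $n$, as many exceedances as both $k$ and the null standard deviation. In particular, $\rho_0(a,0)$ is the Ingster–Donoho–Jin boundary.

**Proposition 1.** *Let $0<a<1/2$ and $0\le b\le a$.*

1. *$\frac12-a\le\rho(a,b)\le\rho_0(a,b)\le1-2a$.*
2. *$\rho(a,b)=\rho_0(a,b)$ if and only if $b=0$ or $a\ge\frac14+\frac b2$.*
3. *$\rho(a,a)\ge\frac2\pi(1-2a)$, and $\rho(a,a)/(1-2a)\to2/\pi$ as $a\uparrow\frac12$.*

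*Proof.* The first two inequalities in Part 1 follow from $U_0(u)\le U(u)\le u^2-c$. The third needs checking only in the second case of $\rho_0$. There it follows from $3(a-b)^{1/2}\le2\bar u$, which holds because $(a-b)^{1/2}<\bar u/2$.

For Part 2, equality when $a\ge\frac14+\frac b2$ follows from Part 1. Let $h(w)=v^2-(u-\bar u)^2$. This function is harmonic, is at most $U_0$, and equals $U_0$ on the strip $\bar u/2\le u\le\bar u$. If $b=0$, then $U-h$ is bounded above on the strip and non-positive on its edges. So $U=U_0$ on the strip and on its mirror image. Elsewhere $U_0=\Psi$, and hence $U=U_0$ everywhere.

Now suppose that $b>0$ and $a<\frac14+\frac b2$. Then $u_0=\rho_0^{1/2}$ lies in $(\bar u/2,\bar u]$, and $h(u_0)=b-a$. Fix $u_-\in(\bar u/2,u_0)$. Take a compactly supported $\gamma\ge0$, smooth away from $u_-$, such that $\gamma(u)=\sinh\{(u-u_-)_+\}$ for $u\le\bar u+1$. For small $\eta>0$, the function
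$$V_1(w)=U_0(w)+\eta\,\gamma(u)|\sin v|$$
is feasible. Indeed, the added term is subharmonic for $u<\bar u+1$. Its Laplacian is at least $-C\eta$ for $u>\bar u$, where $\Delta U_0=2$. It vanishes on $\mathbb R$, and $\Psi-U_0$ is bounded away from zero for $u\ge u_-$.

Near $u_0$ we have $V_1\ge h+\kappa|v|$ for some $\kappa>0$. Consider the harmonic function
$$V_2(w)=h(w+\delta)+v^2-(u+\delta-u_0)^2,$$
which is non-positive on $\mathbb R$. Take $\delta=0$ and a sufficiently small closed disc about $u_0$. Then $V_2<\Psi$ on the disc, and on its boundary
$$V_1-V_2\ge\kappa|v|-v^2+(u-u_0)^2>0.$$
Both strict inequalities persist for small $\delta>0$. Replacing $V_1$ by $\max(V_1,V_2)$ on the disc gives a feasible function whose value at $u_0-\delta$ is at least $b-a$. Hence $\rho<\rho_0$.

For Part 3, put $f=2(c/\pi)^{1/2}$. On
$$\Omega=\{w:\operatorname{Re}w>0,\ \operatorname{Re}w^2>f^2/2\}\setminus[f,\infty),$$
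use the principal square root to define the harmonic function
$$U_1(w)=-2\operatorname{Re}\int_w^f(f^2-t^2)^{1/2}\,dt .$$
It extends continuously by zero to the slit $[f,\infty)$. On the bounding hyperbola, $(f^2-w^2)^{1/2}=\bar w$, so $U_1$ and $|w|^2$ have the same gradient there. Also, $U_1(f/\sqrt2)=f^2/2-\pi f^2/4$. Hence $U_1=|w|^2-c$ on the hyperbola.

So $U-U_1$ is subharmonic on $\Omega$, is non-positive on the boundary, and is at most $C(1+|w|^2)$. The upper and lower halves of $\Omega$ lie in sectors of angle $\pi/4$, and $U-U_1$ is bounded above on their boundaries. Phragmén–Lindelöf shows first that it is bounded above on each half, and then that it is non-positive on $\Omega$. Thus $U(u)<0$ for $0\le u<f$, and $\rho(a,a)\ge f^2=\frac2\pi(1-2a)$.

For the limit, extend $U_1$ evenly, and by $|w|^2-c$ between the two branches of the hyperbola. The extension is $C^1$ across the hyperbola and has a convex kink across each slit, so it is subharmonic. It is non-positive on $\mathbb R$. On $\Omega$, the identity $2(\operatorname{Re}\sqrt\zeta)^2=|\zeta|+\operatorname{Re}\zeta$ gives $\operatorname{Re}(f^2-w^2)^{1/2}\le u$. Integrating horizontally from the hyperbola shows that $U_1\le|w|^2-c$.

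The rescaling $V\mapsto c^{-1}V(c^{1/2}\,\cdot)$ replaces $(c,d)$ by $(1,d/c)$, and $d/c\to\infty$ as $a=b\uparrow\frac12$. So take $c=1$ and let $d\to\infty$. Let $\tau:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1]$ and eventually 0, with $|\tau'|,|\tau''|\le\varepsilon$. Put
$$V=U_0+\tau(\log|w|)(U_1-U_0).$$
Since $U_1-U_0$ grows at most quadratically and its gradient at most linearly, $\Delta V\ge-C\varepsilon$. Moreover, $V\le|w|^2-1$, $V\le0$ on $\mathbb R$, $V-v^2$ is bounded above, and $V(f)=0$. Given $\sigma\in(0,1)$, choose $\varepsilon$ small. Then $V(\sigma w)+(1-\sigma^2)v^2$ is feasible for all large $d$ and vanishes at $f/\sigma$. Letting $\sigma\uparrow1$ completes the proof. $\square$

Part 1 implies that $R(s,k)$ is of order $s\ell$ and that $\rho<1-a$. I'll use both facts below.

## 4 Limits on efficiency

### 4.1 Concealing a signal

The first step is to build an arrangement of few entries that masks many. Obtaining least favorable priors by duality is an established idea; see Lepski et al. (1999), and Polyanskiy and Wu (2019), who also combine it with complex analysis.

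**Lemma 2.** *Assume (2), and fix $0<u_0<\rho^{1/2}$. There is $\eta>0$ such that, with*
$$\kappa=n^{-\eta}(k+1),\qquad W(t)=n\phi(t)+\frac{\kappa}{1+t^2},$$
*the following holds for large $n$. For each $m\in[0,s]$, there is a signed measure $\nu$ of total variation at most $\kappa$ such that*
$$\int\frac{\{(m\delta_{u_0\lambda}+\nu)*\phi\}^2}{W}\,dt\le n^{-2\eta}.$$

*Proof.* By (4), choose $\eta\in(0,1)$ with $8\eta<b-a-U(u_0)$. For real, continuous, compactly supported $g$, write $M=g*\phi$ and $\|g\|_W^2=\int g^2W$. I claim that, for large $n$ and all such $g$,
$$s|M(u_0\lambda)|\le\kappa\sup_{\mathbb R}|M|+n^{-\eta}\|g\|_W. \tag{5}$$
By homogeneity, suppose that the right side equals 1. Since $|\phi(t-x-i\omega)|=e^{\omega^2/2}\phi(t-x)$, the Cauchy–Schwarz inequality, applied with each of the two terms of $W$, gives
$$|M(x+i\omega)|\le Cn^\eta e^{\omega^2/2}\min\{n^{-1/2}e^{x^2/2},\ \kappa^{-1/2}(1+|x|)\}.$$
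Let $L(w)=\ell^{-1}\log|M(\lambda w)|+b$, which is subharmonic. Since $\ell^{-1}\log(1+\lambda|u|)\le\eta u^2+o(1)$ uniformly in $u$, for large $n$ we have
$$L\le\Psi+\eta u^2+2\eta\ \text{ on }\mathbb C,\qquad L\le2\eta\ \text{ on }\mathbb R.$$
Because $\Psi-v^2\ge-\frac12$, it follows that
$$\frac{L(w)+\eta(v^2-u^2)}{1+\eta}-3\eta$$
is feasible. Evaluating at $u_0<1$ gives $L(u_0)\le U(u_0)+7\eta<b-a-\eta$. Hence $s|M(u_0\lambda)|\le1$ for large $n$, which proves (5).

View $(M,g)\mapsto mM(u_0\lambda)$ as a linear functional on a subspace of $C_0(\mathbb R)\oplus L^2(W)$, normed by the right side of (5). By the Hahn–Banach and Riesz theorems,
$$mM(u_0\lambda)=-\int M\,d\nu+\int g\zeta\,dt,$$
where $\nu$ has total variation at most $\kappa$ and $\int\zeta^2/W\le n^{-2\eta}$. Since $g$ is arbitrary, $\zeta=(m\delta_{u_0\lambda}+\nu)*\phi$ almost everywhere. $\square$

### 4.2 Entries that can't be located

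The next lemma says that entries below the estimation threshold contribute their full squared length to the squared radius.

**Lemma 3.** *Let $s=n^{a+o(1)}$ with $0<a<1$, and fix $0<u_1<(1-a)^{1/2}$. Let $\Theta_1,\ldots,\Theta_n$ be iid from a law $G$ with $nG(\mathbb R\setminus\{0\})\le2s$. Suppose that*
$$R'=n\int_{|x|\le u_1\lambda}x^2\,G(dx)$$
*is at least a fixed positive multiple of $s\ell$. Then, for every IM and every $\varepsilon\in(0,1)$,*
$$\Pr\{\Theta\in C_\alpha(Y),\ \operatorname{rad}^2C_\alpha(Y)\le(1-\varepsilon)R'\}\to0.$$

*Proof.* Fix an integer $J>1/\varepsilon$, and draw $\Theta^1,\ldots,\Theta^J$ independently from the posterior given $Y$. Put $X_i^j=(\Theta_i^j)^2\,1(|\Theta_i^j|\le u_1\lambda)$. Chebyshev's inequality gives $\sum_iX_i^j=R'+o_P(s\ell)$. Also,
$$\Pr(\Theta_i\ne0\mid Y_i=t)\le4(s/n)e^{t^2/2}\to0$$
uniformly for $|t|\le u_1\lambda+\ell^{1/4}$. Hence $\mathsf E\sum_iX_i^1\,1(\Theta_i^2\ne0)=o(s\ell)$, and
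$$\|\Theta^1-\Theta^2\|^2\ge\sum_iX_i^1\,1(\Theta_i^2=0)+\sum_iX_i^2\,1(\Theta_i^1=0)=2R'+o_P(s\ell).$$
Any $J$ points in a set $A$ satisfy
$$\sum_{j<j'}\|\vartheta^j-\vartheta^{j'}\|^2\le J^2\operatorname{rad}^2A. \tag{6}$$
So a set containing all $J$ draws has squared radius at least $(1-1/J)R'-o_P(s\ell)$. If $p(Y)$ is the posterior probability of the event in the lemma, then $\{\mathsf Ep(Y)\}^J\le\mathsf Ep(Y)^J\to0$. $\square$

### 4.3 The lower bound

**Theorem 1.** *Assume (2), fix $\alpha\in(0,1)$, and suppose that the sparsity prior has $q_*:=\liminf q_s>\alpha$. For every sequence of valid IMs and every $\varepsilon>0$,*
$$\liminf_n\ \sup_{\|\theta\|_0\le k}\mathsf P_\theta\{\operatorname{rad}^2C_\alpha(Y)\ge(1-\varepsilon)R(s,k)\}\ge1-\alpha/q_*>0.$$

*Proof.* Fix $0<u_0<\rho^{1/2}<u_1<(1-a)^{1/2}$ and a small $\delta>0$. Put $m=(1-\delta)(s-k)$. Put $k'=(1-\delta)k$ if $b=a$, and $k'=0$ otherwise. Take $\kappa$ and $\nu=\nu^+-\nu^-$ from Lemma 2, and let $\Gamma$ be the standard Cauchy law. Define probability measures by
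$$\begin{aligned}nG_0&=n_0\delta_0+k'\delta_{u_1\lambda}+\kappa\Gamma+\nu^-,\\ nG_1&=n_1\delta_0+k'\delta_{u_1\lambda}+\kappa\Gamma+\nu^++m\delta_{u_0\lambda},\end{aligned}$$
where $n_0$ and $n_1$, both $n-O(s)$, supply the remaining mass.

Let $f_j=G_j*\phi$. Then $nf_0\ge W/C$, and
$$n(f_1-f_0)=(m\delta_{u_0\lambda}+\nu)*\phi-\{m+\nu(\mathbb R)\}\phi.$$
Consequently,
$$n\int\frac{(f_1-f_0)^2}{f_0}\le C(n^{-2\eta}+s^2/n)\to0.$$
The total variation distance between the marginal laws of $Y$ under the priors $G_0^n$ and $G_1^n$ therefore tends to zero.

Under $G_1^n$, the binomial count $\|\Theta\|_0$ has mean at most $(1-\delta)s+2\kappa$, so it is at most $s$ with probability tending to 1. Under $G_0^n$, it is at most $k$ with probability tending to 1. This follows from Chebyshev's inequality if $b=a$, and from Markov's inequality if $b<a$, since the mean is then at most $2n^{-\eta}(k+1)$.

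By (3), the region covers $\Theta$ under $G_1^n$ with probability at least $1-\alpha/q_*-o(1)$. By Lemma 3, the same lower bound holds for the probability of the event
$$\operatorname{rad}^2C_\alpha(Y)\ge(1-\delta)\lambda^2(k'u_1^2+mu_0^2).$$
This event depends only on $Y$. So the bound also holds under $G_0^n$, and hence at some $\theta$ with $\|\theta\|_0\le k$. Finally, take $\delta$ small and $u_0^2,u_1^2$ close to $\rho$ and $1-a$, recalling that $k=o(s)$ when $b<a$. $\square$

In particular, a sparsity prior doesn't remove the obstruction to adaptation. Even at $\theta=0$, the squared radius must be of order $s\log n$ with probability bounded away from zero.

## 5 Achieving validity and efficiency

### 5.1 Construction

The plan is to screen each candidate $\vartheta$ without using the prior, and then give the survivors their prior plausibility. For $t\ge0$, define the observed and expected exceedance counts
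$$\hat N_y(t)=\#\{i:|y_i|>t\},\qquad N_\vartheta(t)=\sum_i\Pr(|\vartheta_i+Z|>t).$$
For $1\le j\le n$, let $t_j=\{2\log(n/j)\}^{1/2}$, and put
$$\hat\theta^j_i(y)=\operatorname{sign}(y_i)(|y_i|-t_j)_+,\qquad B_j(\vartheta)=j+\sum_i\min(\vartheta_i^2,1+t_j^2).$$
Let $E_y$ be the set of all $\vartheta$ such that
$$\sup_{t\ge0}\bigl|\hat N_y(t)^{1/2}-N_\vartheta(t)^{1/2}\bigr|\le3\ell^{1/2} \tag{7}$$
and
$$\|\hat\theta^j(y)-\vartheta\|\le B_j(\vartheta)^{1/2}+3\ell^{1/2}\quad\text{for all }j. \tag{8}$$
Condition (7) is a goodness-of-fit band in the spirit of Berk and Jones (1979). Inverting such a band to bound a measure of complexity is an idea from Donoho (1988), also used by Cai et al. (2007).

Define a consonant IM by the contour
$$\pi_y^\star(\vartheta)=\begin{cases}1,&\text{if $\vartheta$ minimizes $\|\cdot\|_0$ over $E_y$, or if $E_y=\varnothing$},\\ \min\{1,\ n^{-1}+q(\vartheta)\,1(\vartheta\in E_y)\},&\text{otherwise},\end{cases}$$
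and write $C^\star_\alpha$ for its regions. The first line only ensures that the contour attains 1. The contour is Borel because $\{(y,\vartheta):\vartheta\in E_y,\ \|\vartheta\|_0\le j\}$ is closed for each $j$, and so has a $\sigma$-compact projection. Validity follows from a union bound, as it does for the aggregation rule of Hose and Hanss (2021).

**Proposition 2.** *For every $\vartheta$, $\mathsf P_\vartheta(\vartheta\notin E_Y)\le1/n$. The IM $\pi^\star$ is strongly valid for every $n\ge3$ and every sparsity prior.*

*Proof.* Let $X$ be a sum of independent Bernoulli variables with mean $m$. Chernoff's bound and the inequality $x\log(x/m)-x+m\ge(\sqrt x-\sqrt m)^2$ give
$$\Pr(|\sqrt X-\sqrt m|>2\ell^{1/2})\le2n^{-4}.$$
Apply this at the $n$ thresholds where $N_\vartheta$ equals $1,\ldots,n$. By monotonicity, the discrepancy at any other threshold is larger by at most 1. So (7) fails with probability at most $2n^{-3}$.

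Soft thresholding at $t$ has risk at most $\min(e^{-t^2/2}+x^2,\ 1+t^2)$ at the scalar mean $x$ (Donoho and Johnstone, 1994). Hence the 1-Lipschitz function $y\mapsto\|\hat\theta^j(y)-\vartheta\|$ has mean at most $B_j(\vartheta)^{1/2}$. By Gaussian concentration, (8) fails with probability at most $n^{-7/2}$. This proves the first claim.

The event $\{\pi_Y^\star(\Theta)\le\alpha\}$ is empty if $\alpha<1/n$. If $1/n\le\alpha<1$, it implies that $\Theta\notin E_Y$ or $q(\Theta)\le\alpha-1/n$. Its upper probability is therefore at most $\alpha$. $\square$

### 5.2 What the screen rules out

Call $(\theta,\vartheta)$ a *close pair* if
$$\|\theta\|_0\le k,\qquad\|\vartheta\|_0\le s,\qquad\sup_{t\geq0}\bigl|N_\vartheta(t)^{1/2}-N_\theta(t)^{1/2}\bigr|\le6\ell^{1/2}.$$
I assume (2) throughout this subsection, and all bounds are uniform over close pairs. Since $N_\theta(t)\le ne^{-t^2/2}+k$, the difference $D=N_\vartheta-N_\theta$ satisfies
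$$|D(t)|\le C\ell\{n^{1/2}e^{-t^2/4}+(k+1)^{1/2}\}. \tag{9}$$
For a function $M$, write $[M]=\sum_i\{M(\vartheta_i)-M(\theta_i)\}$. If $g$ is even and absolutely continuous with integrable derivative, then
$$[g*\phi]=\int_0^\infty g'(t)D(t)\,dt. \tag{10}$$
If $M\ge0$ on $\mathbb R$, then separating out the zero entries gives
$$\sum_{i:\vartheta_i\ne0}M(\vartheta_i)\le k\sup_{\mathbb R}M+sM(0)+[M]. \tag{11}$$
Below, $z=x+i\omega$. Note that $n^{\Psi(z/\lambda)}=e^{\omega^2/2}\min(n^{-c}e^{x^2/2},n^d)$.

**Lemma 4.** *Fix $\delta\in(0,1)$. Let $H$ be even and entire, with*
$$|H(z)|\le A(1+|z|)^8n^{\Psi(z/\lambda)}. \tag{12}$$
*Then $M(z)=H\{(1-\delta)z\}e^{-z^2/\ell^2}$ satisfies $|[M]|\le An^{b+o(1)}$.*

*Proof.* For large $n$,
$$|M(z)|\le A(1+|z|)^8e^{(1-\delta)\omega^2/2-x^2/\ell^2}\min(n^{-c}e^{x^2/2},n^d).$$
Put $g(t)=\mathsf EM(t+iZ)$, an even function. If $Z'$ is an independent copy of $Z$, then $Z'+iZ$ is rotation invariant, so the mean value property gives $g*\phi=M$. Shifting the contour shows that, for any real $x$,
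$$g(t)=(2\pi)^{-1/2}\int M(x+i\omega)\,e^{(x+i\omega-t)^2/2}\,d\omega.$$
Differentiate in $t$, and then choose $x=t/2$ or $x=t$. For $t\ge0$, this gives
$$|g'(t)|\le CA(1+t)^9e^{-t^2/(4\ell^2)}\min(n^{-c}e^{t^2/4},n^d).$$
By (9) and (10), $|[M]|\le CA\ell^{11}\{n^{1/2-c}+n^d(k+1)^{1/2}\}=An^{b+o(1)}$. $\square$

To turn $U$ into entire functions, I'll use Hörmander's theorem (1990, Theorem 4.4.2). It states that, if $\psi$ is subharmonic on $\mathbb C$ and $\int|F|^2e^{-\psi}<\infty$, then $\bar\partial r=F$ has a solution with
$$\int|r|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|F|^2e^{-\psi}, \tag{13}$$
where the integrals are with respect to area.

I also need to pass from integral to pointwise bounds. The function $\ell\Psi(z/\lambda)$ has gradient at most $|z|$, so it varies by a bounded amount on the disc of radius $(1+|z|)^{-1}$ about $z$. The sub-mean inequality on that disc shows that, for entire $h$ and $p\in\{1,2\}$,
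$$|h(z)|^2\le C(1+|z|)^8n^{p\Psi(z/\lambda)}\int|h(\zeta)|^2n^{-p\Psi(\zeta/\lambda)}(1+|\zeta|)^{-6}. \tag{14}$$

**Proposition 3.** *For each fixed $u_0>\rho^{1/2}$, uniformly over close pairs,*
$$\#\{i:|\vartheta_i|>u_0\lambda\}\le k+o(s).$$

*Proof.* It is enough to treat $u_0<1$. Choose $\rho^{1/2}<u_1<u_2<u_3<u_0$, and choose $\delta>0$ with $(1-\delta)u_0>u_3$.

*Case 1: $b<a$.* By (4), $\gamma:=U(u_1)>b-a$. Fix $\varepsilon>0$ with $b-\gamma+3\varepsilon<a$. Convolve $U$ with a narrow radial mollifier. By Lemma 1.1, this gives a smooth subharmonic $\tilde U$ such that $U\le\tilde U\le\Psi+\varepsilon$ everywhere and $\tilde U\le\varepsilon$ on a fixed strip about $\mathbb R$.

For $\xi\in[u_1\lambda,\lambda]$, I'll build an entire function that peaks at $\xi$, using the singular-weight device of Bombieri (1970). Let $\chi$ be the translate to $\xi$ of a fixed smooth cutoff, equal to 1 for $|z-\xi|\le\frac12$ and to 0 for $|z-\xi|\ge1$. Apply (13) with
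$$F=\bar\partial\chi,\qquad\psi=\ell\tilde U(z/\lambda)+2\log|z-\xi|.$$
The solution $r$ is holomorphic near $\xi$, and integrability forces $r(\xi)=0$. So $h_\xi=\chi-r$ is entire, with $h_\xi(\xi)=1$. Since $\tilde U(z/\lambda)$ varies by $o(1)$ on $|z-\xi|\le2$,
$$\int|h_\xi|^2n^{-\tilde U(z/\lambda)}(1+|z|)^{-6}\le n^{-\tilde U(\xi/\lambda)+o(1)}\le n^{-\gamma+o(1)}, \tag{15}$$
uniformly in $\xi$. The last step uses Lemma 1.3.

The first inequality in (15) and the sub-mean inequality give $|h_\xi|\le n^{o(1)}$ on $|z-\xi|\le1$. By Cauchy's estimate, $|h_\xi|\ge\frac12$ on $|z-\xi|\le n^{-\varepsilon}$ for large $n$. Let $\xi$ range over an $n^{-\varepsilon}$-net of $[u_1\lambda,\lambda]$ with $O(\lambda n^\varepsilon)$ points, and put
$$H(z)=4\sum_\xi\Bigl\{h_\xi(z)\overline{h_\xi(\bar z)}+h_\xi(-z)\overline{h_\xi(-\bar z)}\Bigr\}.$$
This function is even and entire. It is non-negative on $\mathbb R$, and at least 1 for $u_1\lambda\le|x|\le\lambda$. By (14) and (15), it satisfies (12) with $A=n^{-\gamma+3\varepsilon}$. Applying the sub-mean inequality on unit discs centered on $\mathbb R$, where $\tilde U(z/\lambda)\le\varepsilon$, also gives $H(x)\le A(1+|x|)^6$.

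The function $M$ in Lemma 4 therefore has $\sup_{\mathbb R}M\le An^{o(1)}$ and $M(0)\le An^{-c}$, and it is at least $\frac12$ for $u_0\lambda<|x|\le\lambda$. Since $a-c<b$, Lemma 4 and (11) give
$$\#\{i:u_0\lambda<|\vartheta_i|\le\lambda\}\le n^{b-\gamma+3\varepsilon+o(1)}=o(s).$$
The number of entries with $|\vartheta_i|>\lambda$ is at most $2N_\vartheta(\lambda)\le C(k+\ell)=o(s)$.

*Case 2: $b=a$.* Here the entries have to be counted with relative error $o(1)$, so I'll approximate a step function. Let
$$S(z)=\int_{|t|>u_3\lambda}\phi(t-z)\,dt,\qquad \eta=\min\{(u_3-u_2)^2,\ u_1^2-c,\ d\}.$$
Then $\eta>0$, because $\rho\ge\frac12-a=c$ and $d=a/2$. We have $|S(z)|\le e^{\omega^2/2}S(x)$, and $S(x)\le n^{-\eta}$ for $|x|\le u_2\lambda$.

Let $\chi$ be a fixed smooth $[0,1]$-valued function of $x/\lambda$, equal to 0 for $|x|\le u_1\lambda$ and to 1 for $|x|\ge u_2\lambda$. On the support of $\bar\partial\chi$, Lemma 1.2 and (4) give $n^{-2U(z/\lambda)}\le e^{-\omega^2}$. Apply (13) with
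$$F=S\,\bar\partial\chi,\qquad\psi=2\ell U(z/\lambda)+\log(1+|z|^2).$$
This gives an $r$ such that $H=\chi S-r$ is entire and
$$\int|r|^2n^{-2U(z/\lambda)}(1+|z|)^{-6}\le n^{-2\eta+o(1)}. \tag{16}$$
Since $|\chi S|\le n^{-\eta+\Psi(z/\lambda)}$ and $U\le\Psi$, inequality (14) shows that $H$ satisfies (12) with $A=n^{-\eta+o(1)}$.

On the strip $|\omega|\le1$, we have $|(1-\chi)S|\le Cn^{-\eta}$, and Lemma 1.1 gives $U(z/\lambda)\le o(1)$. Applying the sub-mean inequality to the entire function $H-S$, and using (16), gives
$$|H(x)-S(x)|\le n^{-\eta+o(1)}(1+|x|)^3,\qquad x\in\mathbb R.$$
Both bounds on $H$ survive when it is replaced by its even part. So the function $M$ in Lemma 4 satisfies $[M]=o(s)$ and, uniformly on $\mathbb R$,
$$M(x)=S\{(1-\delta)x\}e^{-x^2/\ell^2}+o(1).$$

To account for very large entries, let $g(t)=(e^{-\lambda^2/\ell^2}-e^{-t^2/\ell^2})_+$. Then $(g*\phi)(x)=1-e^{-x^2/\ell^2}+o(1)$ uniformly. By (9) and (10), $|[g*\phi]|\le\sup_{t\ge\lambda}|D(t)|=o(s)$. The function
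$$K(x)=1-\bigl(1-S\{(1-\delta)x\}\bigr)e^{-x^2/\ell^2}$$
differs from $M+g*\phi$ by $o(1)$ uniformly. Since $\theta$ and $\vartheta$ differ in at most $2s$ coordinates, $[K]=o(s)$. Finally, $0\le K\le1$, $K(0)=o(1)$, and $K\ge1-o(1)$ for $|x|>u_0\lambda$. Applying (11) to $K$ completes the proof. $\square$

### 5.3 The upper bound

**Theorem 2.** *Assume (2), fix $\alpha\in(0,1)$, and suppose that the sparsity prior has $\limsup q_{s+1}<\alpha$. For every $\varepsilon>0$, the strongly valid IM $\pi^\star$ satisfies*
$$\sup_{\|\theta\|_0\le k}\mathsf P_\theta\{\operatorname{rad}^2C^\star_\alpha(Y)>(1+\varepsilon)R(s,k)\}\le1/n$$
*for all large $n$.*

*Proof.* By Proposition 2, $\theta\in E_Y$ with probability at least $1-1/n$. On this event, for large $n$, every $\vartheta\in C_\alpha^\star(Y)$ belongs to $E_Y$ and has $\|\vartheta\|_0\le s$. Indeed, $q_{s+1}+1/n\le\alpha$, and the sparsest members of $E_Y$ have at most $k$ non-zero entries. By (7), $(\theta,\vartheta)$ is then a close pair.

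Fix $u_0>0$ with $\rho<u_0^2<1-a$. By Proposition 3, at most $k+o(s)$ entries of $\vartheta$ exceed $u_0\lambda$ in absolute value. Each contributes at most $1+t_s^2$ to $B_s(\vartheta)$. Each remaining non-zero entry contributes at most $u_0^2\lambda^2$, which is smaller. Thus
$$B_s(\vartheta)\le2k\log(n/s)+2u_0^2(s-k)\ell+o(s\ell).$$
By (8), the whole region lies in a ball about $\hat\theta^s(Y)$ whose squared radius obeys the same bound. Now take $u_0^2$ close to $\rho$. $\square$

The definition of $\pi^\star$ involves only $n$ and the prior. So the same IM is covered by Theorem 2 for every $\alpha$, $s$ and $k$ that meet its conditions.

## 6 Implications

### 6.1 The binomial prior, revisited

For Martin's prior, the two theorems match at every fixed level.

**Corollary 1.** *Take the binomial prior, put $s=\lfloor n\varpi\rfloor$, and assume (2). For every $\alpha\in(0,1)$, the conclusion of Theorem 1 holds with $q_*=1$, and the conclusion of Theorem 2 holds.*

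*Proof.* For small $\delta>0$, let $s_\pm=\lfloor(1\pm\delta)s\rfloor$. Then $q_{s_-}\to1$ and $q_{s_+}\to0$. Apply Theorem 1 to $(s_-,\min\{k,s_-\})$ and Theorem 2 to $(s_+,k)$. The exponents are unchanged, and $R$ changes by a factor $1+O(\delta)$. $\square$

Martin (2022a) *validifies* a ranking function $h$ by setting $\pi_y(\vartheta)=\overline{\mathsf P}_{\mathscr Q}\{h_Y(\Theta)\le h_y(\vartheta)\}$. He considers
$$h_y(\vartheta)=\frac{p_y(\vartheta)q(\vartheta)}{\sup_tp_y(t)q(t)}$$
with $p_y(\vartheta)=\Pr(\chi_n^2\ge\|y-\vartheta\|^2)$. In the variant suggested by Hose and developed in Martin (2022b), $p_y$ is the likelihood. Neither attains the optimum, which at $\theta=0$ is $2\rho_0(a,0)s\ell$.

**Proposition 4.** *In the setting of Corollary 1, let $\theta=0$ and fix $\alpha\in(0,1)$.*

1. *The chi-square construction, with or without validification, has $\operatorname{rad}^2C_\alpha(Y)\ge n^{1/2}$ with probability bounded away from zero as $n\to\infty$.*
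2. *For each $\varepsilon>0$, the validified likelihood construction has $\operatorname{rad}^2C_\alpha(Y)\ge(8-\varepsilon)s\log(n/s)$ with probability at least $1-\alpha-o(1)$.*

*Proof.* For Part 1, suppose that $q_j<x$, and let $\vartheta$ tend to 0 through vectors with exactly $j$ non-zero entries. Then $h_Y(\vartheta)\le q_jp_Y(\vartheta)/p_Y(0)$, which tends to $q_j$ in $\mathsf P_\vartheta$-probability. Using the priors $q_j\delta_\vartheta+(1-q_j)\delta_0$ gives $\overline{\mathsf P}_{\mathscr Q}\{h_Y(\Theta)\le x\}\ge q_j$. The largest binomial point probability tends to zero, so the validified contour is at least $h-o(1)$, uniformly.

Now $h\ge pq$ and $q_1\to1$. At the two points $\pm n^{1/4}e_1$, the values of $p_Y$ converge jointly in law to the same variable, $1-\Phi(Z+2^{-1/2})$. So both points lie in the region with probability bounded away from zero.

For Part 2, $0\in C_\alpha(Y)$ with probability at least $1-\alpha$, since $\delta_0\in\mathscr Q$ and validified IMs are strongly valid. Fix $J$ and a small $\delta>0$. Split the indices of the $Js$ largest $|Y_i|$ into $J$ blocks of size $s$. Let $\vartheta^j$ equal $(2-\delta)Y$ on block $j$ and zero elsewhere. The selected observations all have $Y_i^2\ge\{2-o_P(1)\}\log(n/s)$, so the likelihood ratio of $\vartheta^j$ to 0 diverges. Also, $q_s\to\frac12$. With probability tending to 1, each $\vartheta^j$ therefore ranks above 0, and belongs to the region whenever 0 does. These vectors are orthogonal, so (6) gives
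$$\operatorname{rad}^2C_\alpha(Y)\ge(1-1/J)(2-\delta)^2\{2-o_P(1)\}\,s\log(n/s).$$
Take $J$ large and $\delta$ small. $\square$

The first construction thus loses a factor of at least $n^{1/2-a-o(1)}$ in squared radius. The second loses at least $4(1-a)/\rho_0(a,0)$, which exceeds 4 and diverges as $a\uparrow\frac12$.

### 6.2 Testing sparsity

The next result supplies the sharp constant, in the range (2), for the separation distance whose order was found by Carpentier and Verzelen (2019).

**Corollary 2.** *Assume (2) and $\limsup k/s<1$, and fix $r>0$. Consider testing $\|\theta\|_0\le k$ against*
$$\|\theta\|_0\le s,\qquad\inf_{\|t\|_0\le k}\|\theta-t\|^2\ge2r(s-k)\log n.$$
*The smallest sum of worst-case error probabilities tends to 0 if $r>\rho(a,b)$, and to 1 if $r<\rho(a,b)$.*

*Proof.* If $r>\rho$, reject when $E_Y$ contains no $k$-sparse vector, or when more than $k$ of the $|Y_i|$ exceed $2\lambda$. With probability tending to 1 uniformly, the true mean belongs to $E_Y$ and every noise coordinate is at most $2\lambda$ in absolute value. On this event, a true null isn't rejected. If the true mean is $s$-sparse and the test doesn't reject, then its $(k+1)$st largest absolute entry is at most $4\lambda$, and it forms a close pair with some $k$-sparse vector. By Proposition 3, for any fixed $u_0^2\in(\rho,r)$, its squared distance from the null is at most $u_0^2\lambda^2(s-k)+o(s\ell)$. So it isn't in the alternative.

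If $r<\rho$, use the priors from the proof of Theorem 1, with $u_0^2>r$. Under $G_1^n$, at least $(1-\delta)s-o_P(s)$ entries are of size at least $u_0\lambda$. For small $\delta$, this prior concentrates on the alternative, while $G_0^n$ concentrates on the null. The total variation distance between their marginals tends to zero. $\square$

### 6.3 Less sparse means

Above the square-root range, the same IM attains the estimation constant with no help from the prior.

**Proposition 5.** *Let $k=n^{b+o(1)}$ with $\frac12<b<1$, and fix $\alpha\in(0,1)$. For every sparsity prior, including the vacuous one, the conclusion of Theorem 2 holds with $2k\log(n/k)$ in place of $R(s,k)$. If $q_*:=\liminf q_k>\alpha$, then so does the conclusion of Theorem 1.*

*Proof.* Suppose that $\|\theta\|_0\le k$ and $\theta\in E_Y$. For large $n$, every $\vartheta\in C_\alpha^\star(Y)$ lies in $E_Y$, so $|N_\vartheta-N_\theta|\le12(n\ell)^{1/2}=o(k)$. Hence, uniformly in $t$,
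$$\sum_i\{\Pr(|\vartheta_i+Z|>t)-\Pr(|Z|>t)\}\le k+o(k),$$
and every summand is non-negative. Taking $t=1$ gives $\sum_i\min(\vartheta_i^2,1)\le Ck$. Taking $t=\ell^{1/4}$ shows that at most $k+o(k)$ entries exceed $2\ell^{1/4}$ in absolute value. Therefore
$$B_k(\vartheta)\le\{k+o(k)\}(1+t_k^2)+Ck\ell^{1/2}=\{2+o(1)\}k\log(n/k),$$
and (8) gives the upper bound.

For the lower bound, apply (3) and Lemma 3 with $s=k$. Let $G$ put mass $(1-\delta)k/n$ at $u_1\lambda$ and the rest at zero, with $\delta$ small and $u_1^2$ just below $1-b$. $\square$

## 7 Conclusion

A sparsity prior that allows $s=n^{a+o(1)}$ non-zero means, with $0<a<\frac12$, does buy efficiency. It lowers the best squared radius from order $n^{1/2}$ to order $s\log n$, and (1) gives the exact first-order value. If the truth is sparser than the prior allows, a valid IM can improve the constant but not the order. The full gain is attained by an explicit, strongly valid IM that compares the empirical distribution of the data with the one each candidate mean predicts.

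Several questions remain.

- I have a closed form for $\rho$ only when $b=0$ or $a\ge\frac14+\frac b2$, and in the limit in Proposition 1.3. Elsewhere it is determined by the obstacle problem, whose free boundary deserves further study.
- The case $b\le\frac12\le a$ isn't covered. When $b<\frac12<a$, the known detection bounds and prior-free confidence balls (Baraud, 2002, 2004) give order $n^{1/2}$. I don't claim that $\pi^\star$ is optimal there.
- The efficiency results are asymptotic, and they assume independent normal noise with known variance. Finite-sample behavior, unknown variance and regression designs all need separate treatment.

## References

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8:577–606.

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.*, 32:528–551.

Belitser, E. and Nurushev, N. (2020). Needles and straw in a haystack: robust confidence for possibly sparse sequences. *Bernoulli*, 26. arXiv:1511.01803.

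Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Z. Wahrsch. Verw. Gebiete*, 47:47–59.

Bombieri, E. (1970). Algebraic values of meromorphic maps. *Invent. Math.*, 10:267–287.

Cai, T. T., Jin, J., and Low, M. G. (2007). Estimation and confidence sets for sparse normal mixtures. *Ann. Statist.*, 35. arXiv:math/0612623.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.*, 47. arXiv:1703.00167.

Castillo, I. and Szabó, B. (2020). Spike and slab empirical Bayes sparse credible sets. *Bernoulli*, 26. arXiv:1808.07721.

Collier, O., Comminges, L., and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, 45:923–958.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.*, 16:1390–1420.

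Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 32:962–994.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455.

Donoho, D. L., Johnstone, I. M., Hoch, J. C., and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. B*, 54:41–81.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd edition. North-Holland.

Hose, D. and Hanss, M. (2021). A universal approach to imprecise probabilities in possibility theory. *Internat. J. Approx. Reason.*, 133:133–158.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 6:47–69.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253.

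Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.*, 17:1001–1008.

Martin, R. (2022a). Valid and efficient imprecise-probabilistic inference with partial priors, I. First results. arXiv:2203.06703.

Martin, R. (2022b). Valid and efficient imprecise-probabilistic inference with partial priors, II. General framework. arXiv:2211.14567.

Martin, R. (2025). Possibilistic inferential models: a review. arXiv:2507.09007.

Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. *Ann. Statist.*, 41:2852–2876.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Raner, M. (2026a). Efficiency of valid inferential models: Choquet-risk optimal possibility measures, and direct comparisons. arXiv:2606.30229.

Raner, M. (2026b). Efficient inferential models and their fiducial connections. arXiv:2611.32930.

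Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.
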